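# Computing Optimal Regularizers in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatmiry, Schneider and Jegelka showed that for symmetric action and loss sets in $\mathbb R^d$ one can compute a regularizer with which Follow-the-Regularized-Leader (FTRL) attains the minimax rate up to a constant factor. Their algorithm takes time $(dR/r)^{O(d^2)}$, where $r$ and $R$ bound the inner and outer radii of the sets. We reduce this to $2^{O(d)}\,\mathrm{polylog}(R/r)$ and allow the action set to be asymmetric. More generally, in time $\varepsilon^{-O(d)}\,\mathrm{polylog}(R/r)$ we compute a strongly convex regularizer whose range is within a factor $1+\varepsilon$ of the smallest possible. We also compute a time-varying regularizer whose regret is within a factor $1+\varepsilon$ of the minimax rate itself. After preprocessing, a round of FTRL takes time $\mathrm{poly}(d,1/\varepsilon,\log T)$, including all evaluations of the regularizer.

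We complement this with a lower bound: computing a regularizer of $(1+\varepsilon)$-optimal range requires $\varepsilon^{-\Omega(d)}$ oracle queries.

## 1 Introduction

In online linear optimization (OLO), a learner plays points of a convex body $\mathcal X\subset\mathbb R^d$ against linear losses from a convex body $\mathcal L$, and competes with the best fixed point in hindsight. The smallest achievable regret over $T$ rounds grows like $\mathrm{Rate}(\mathcal X,\mathcal L)\sqrt T$. The coefficient depends on the geometry of both sets, and so does the regularizer that FTRL needs in order to approach it. Good regularizers have been found by hand for balls and simplices. For general sets one would like an algorithm that finds them.

Gatmiry, Schneider and Jegelka [GSJ, Theorem 1] gave the first such algorithm. For symmetric $\mathcal X$ and $\mathcal L$, it outputs a 1-strongly convex regularizer of range $O(\mathrm{Rate}^2)$ in time $(dR/r)^{O(d^2)}$. Their FTRL step is polynomial given access to the regularizer. However, the regularizer is a maximum of $(dR/r)^{O(d)}$ pieces, so evaluating it directly takes exponential time in every round.

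Their method places variables on a grid of mesh $1/\mathrm{poly}(d)$, because strong convexity is a local property. Any method that fills in such a grid pays $d^{\Omega(d)}$. A net with $2^{O(d)}$ points resolves only distances comparable to the size of the body. We show that $2^{O(d)}$ numbers nevertheless suffice.

### 1.1 Our contributions

Theorem 1 improves the main theorem of [GSJ] as follows.

| | [GSJ] | This paper |
|---|---|---|
| Preprocessing time | $(dR/r)^{O(d^2)}$ | $\varepsilon^{-O(d)}\,\mathrm{polylog}(R/r)$ |
| One evaluation of the regularizer | $(dR/r)^{O(d)}$ | $\mathrm{poly}(d,1/\varepsilon)$ |
| Range, relative to the optimum | $O(1)$ | $1+\varepsilon$ |
| Regret, relative to $\mathrm{Rate}\sqrt T$ | $O(1)$ | $2(1+\varepsilon)$ for all $T$ with a fixed regularizer; $1+\varepsilon$ for $T\ge\mathrm{poly}(d/\varepsilon)$ with a time-varying one |
| Action set | symmetric | arbitrary |

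The main tool is a random space of smooth functions of dimension $\varepsilon^{-O(d)}$. With high probability it contains a good approximation, including second derivatives, to a local average of any given bounded function. Averaging preserves strong convexity, so we may search for the regularizer in this space. Only polynomially many basis functions are nonzero at any point, which makes evaluation fast.

It is shown in [GSJ, Section 8] that verifying strong convexity needs exponentially many queries, and it is left open whether constructing a regularizer can avoid this cost. Theorem 5 shows that it cannot. The complexity of computing a regularizer of $(1+\varepsilon)$-optimal range is therefore $\varepsilon^{-\Theta(d)}$.

We still assume that $\mathcal L$ is symmetric, and the polynomials in our bounds have large degree.

## 2 Related Work

**Optimal regularizers.** Building on Pisier's renorming theorem [Pis], Srebro, Sridharan and Tewari [SST] proved that mirror descent is optimal up to logarithmic factors. These factors were removed in [GSJ]. Kwon and Mertikopoulos [KM, Remark 7] ask which strongly convex function has the smallest range, and the same parameter appears in recent work on calibration [FM]. We know of no published algorithm for general sets that is faster than the one in [GSJ].

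**Continuous-time limits.** Our existence proof starts from the sequential Rademacher recursion of [RST]. Its conjugate is a recursion for the maximal variation of a martingale, whose limit was studied by Mertens and Zamir [MZ] and, in higher dimension, by Gensbittel [Gen]. Supersolutions of the limiting equation are used as potentials for expert problems in [KKW]. Section 5 adapts these ideas. Our contribution is the computation.

**Quantization and sampling.** Thin lattice coverings give nets of size $2^{O(d)}$ in any norm, with decoding time $2^{O(d)}$ [Dad]. We need polynomial decoding time, so we round one coordinate at a time, in the manner of Babai [Bab], with variable precision. Making the rounding error independent of the input by a random shift is dithering [Ziv]. Averaging over shifted grids appears in [Sco, RR]. Random discretization and constraint sampling for dynamic programs go back to [Rus, dFVR], and mollifying solutions of convex differential inequalities is a device of Krylov [Kry].

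## 3 Preliminaries

### 3.1 Online linear optimization

In round $t$ the learner picks $x_t\in\mathcal X$ and then sees $\ell_t\in\mathcal L$. With $L_t=\ell_1+\dots+\ell_t$, the regret is
$$\sum_{t\le T}\langle \ell_t,x_t\rangle-\min_{x\in\mathcal X}\langle L_T,x\rangle .$$
The learner knows $T$. If $V_T$ is the minimax regret, we put $\mathrm{Rate}=\limsup_T V_T/\sqrt T$. We write $B$ for the Euclidean unit ball and $|\cdot|$ for Euclidean and operator norms.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal L$ are convex bodies, $\mathcal L=-\mathcal L$, and $rB\subseteq\mathcal X,\mathcal L\subseteq RB$.

The loss set defines the norm $\|v\|=\max_{\ell\in\mathcal L}\langle\ell,v\rangle$.

### 3.2 Regularizers and Follow-the-Regularized-Leader

**Definition 1.** A function $f:\mathcal X\to\mathbb R$ is *1-strongly convex* if, for all $x,y\in\mathcal X$ and $\lambda\in[0,1]$,
$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)-\tfrac12\lambda(1-\lambda)\|x-y\|^2 .$$
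We denote by $D^*$ the infimum of the range $\sup f-\inf f$ over such functions.

For smooth $f$ the condition reads $\partial_v^2f\ge\|v\|^2$, where $\partial_v^2 f=v^\top\nabla_x^2f\,v$. The following bound is standard, and Appendix D recalls its proof.

**Fact 1.** If $g:\mathcal X\to[0,D]$ is $C^2$ and 1-strongly convex, then playing $x_t=\arg\min_{x\in\mathcal X}\langle L_{t-1},x\rangle+\sqrt{T/(2D)}\,g(x)$ gives regret at most $\sqrt{2DT}$.

To reach the exact rate we let the regularizer change with time.

**Definition 2.** A *schedule* is a $C^3$ function $g(x,s)$, defined near $\mathcal X\times[-1,1]$, that satisfies on this set
$$\partial_v^2 g+\partial_s g\ge\|v\|\qquad\text{for all }v\in\mathbb R^d. \tag{1}$$
FTRL with schedule $g$ plays $x_t=\arg\min_{x\in\mathcal X}\langle L_{t-1},x\rangle+\sqrt T\,g(x,s_{t-1})$, where $s_t=-1+2t/T$.

### 3.3 Convex optimization and oracles

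We have a membership oracle for $\mathcal X$ and a linear optimization oracle for $\mathcal L$. Both are deterministic and measurable, and both may be weak (approximate) in the sense of [GLS]. Running time counts oracle calls, memory accesses, uniform random draws, and real arithmetic including square roots and integer parts. We use the following known results.

**Fact 2** ([GLS, Chapter 4], [DFK], [KLS97]). Let a convex body in $\mathbb R^n$ be given with inner and outer balls of radius ratio $\varkappa$. Weak membership and weak linear optimization reduce to each other in polynomial time. With either oracle, the following take time $\mathrm{poly}(n,\log\varkappa,1/\zeta)$:

- sampling a point whose law is within total variation distance $\zeta$ of uniform;
- finding, with probability $1-\zeta$, an affine map that makes the body isotropic up to any fixed accuracy.

**Fact 3** ([KLS95, Theorem 4.1], [KL, Theorem 1.2]). There is a universal $c_0\in(0,1]$ such that every convex body $K\subset\mathbb R^n$ with centroid $0$ and identity covariance satisfies $B\subseteq K\subseteq(n+1)B$ and $\mathrm{vol}\,K\ge c_0^n$.

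## 4 Main Result and Overview

**Theorem 1 (Optimal regularizers in single-exponential time).** Let Assumption 1 hold and let $\varepsilon\in(0,1/2]$. There is a randomized algorithm that runs in time $\varepsilon^{-O(d)}\log^{O(1)}(2R/r)$ and outputs two functions, each stored in a table of size $\varepsilon^{-O(d)}$, together with numbers $\hat D$ and $\hat\rho$. With probability at least $1-4^{-d}$, all of the following hold.

1. The first function is a 1-strongly convex regularizer with values in $[0,\hat D]$ on $\mathcal X$, where
$$\hat D\le(1+\varepsilon)D^*\le2(1+\varepsilon)\,\mathrm{Rate}^2.$$
For every $T$, FTRL with this regularizer has regret at most $2(1+\varepsilon)\,\mathrm{Rate}\sqrt T$.
2. The second function is a schedule, and $\mathrm{Rate}\le\hat\rho\le(1+\varepsilon)\,\mathrm{Rate}$. For every $T\ge(d/\varepsilon)^{C}$, where $C$ is universal, FTRL with this schedule has regret at most
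$$(1+\varepsilon)\,\mathrm{Rate}\sqrt T .$$
3. Given the tables and the oracle for $\mathcal X$, both functions and their first two derivatives can be evaluated deterministically in time $\mathrm{poly}(d,1/\varepsilon)$. Both regret bounds are achieved in time $\mathrm{poly}(d,1/\varepsilon,\log T)$ per round.

Section 5 expresses both tasks as linear matrix inequalities in the derivatives of an unknown function. Section 6 constructs the space in which we search. Section 7 solves the inequalities in that space, first on average and then everywhere. Appendix D assembles these steps into the proof of Theorem 1.

## 5 Smooth Optimal Regularizers

We first record that smooth near-optimal solutions exist.

**Theorem 2 (Existence).**

(a) For every $\rho>\mathrm{Rate}$ there is a schedule with values in $[0,\rho]$.

(b) For every $D>D^*$ there is a smooth function $f$, defined near $\mathcal X$, with $0\le f\le D$ and $\partial_v^2f\ge\|v\|^2$ on $\mathcal X$.

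(c) $D^*\le2\,\mathrm{Rate}^2$.

The proof is in Appendix A. The next lemma, proved in Appendix D, is the converse of (a).

**Lemma 1 (Schedule → regret).** Suppose $\mathcal L\subseteq2B$. Let $g$ be a schedule such that, on $\mathcal X\times[-1,1]$, we have $0\le g\le\rho$ and $\nabla_x^2g\succeq\mu I$ with $0<\mu\le1$, and the second and third derivatives of $g$ have norm at most $H$. Then FTRL with $g$ has regret at most $\rho\sqrt T+23H/\mu^3$.

The two tasks have a common form. In each we seek a function $f$ of small range on a body $K\subset\mathbb R^n$ such that $\mathcal Df\succeq M_\ell$ for all $\ell\in\mathcal L$:
$$\begin{aligned}
&\text{regularizer:}&&K=\mathcal X,&&\mathcal Df=\nabla^2f,&&M_\ell=\ell\ell^\top;\\
&\text{schedule:}&&K=\mathcal X\times[-1,1],&&\mathcal Df=\begin{pmatrix}\nabla_x^2f&0\\0&\partial_sf\end{pmatrix},&&M_\ell=\frac12\begin{pmatrix}0&\ell\\\ell^\top&0\end{pmatrix}.
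\end{aligned}\tag{2}$$
In the second line, testing on a vector $(v,a)$ gives $\partial_v^2f+a^2\partial_sf\ge a\langle\ell,v\rangle$. By homogeneity and continuity, these inequalities are equivalent to (1). In both cases they imply $\mathcal Df\succeq0$.

## 6 Approximating the Smooth Regularizers

We choose coordinates in which unit cubes are the right scale for the body.

**Definition 3.** A convex body $K\subset\mathbb R^n$ is *well placed* if $B\subseteq K\subseteq7nB$ and the set $K_0=K\cap5\sqrt nB$ has volume at least $\max\{c_0^n,\frac12\mathrm{vol}\,K\}$.

For such a body and $0<a<a'$, one weak membership query gives a test that accepts every point of $aK$ and accepts only points of $a'K$.

**Lemma 2 (Positioning).** In time $\mathrm{poly}(d,\log(R/r),1/\delta)$ one can find an affine map that, with probability $1-\delta$, makes both $\mathcal X$ and $\mathcal X\times[-1,1]$ well placed. For a well-placed $K$, one can list in time $2^{O(n)}$ a family of cubes $p+[0,1)^n$, $p\in\mathbb Z^n$, whose union $\Omega$ contains $3K$.

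Fix a well-placed $K$ and $\gamma\in(0,1/200]$. Put $b=\lceil n\log_2(360/(c_0\gamma))\rceil$. Let $\Gamma$ be the set of vectors that have at most $b$ binary digits after the point, counted over all coordinates:
$$\Gamma=\bigcup_{k\in\mathbb Z_{\ge0}^n,\ \sum_j k_j\le b}\ \prod_{j=1}^n2^{-k_j}\mathbb Z .$$
This set is a union of $J\le\binom{b+n}{n}2^b=\gamma^{-O(n)}$ cosets of $\mathbb Z^n$.

**Lemma 3 (Rounding).** For $\eta\in(0,1)$ there is a randomized procedure $\mathrm{Round}$ that runs in time $\mathrm{poly}(n,1/\gamma,1/\eta)$. On input $a\in[0,1)^n$, it either reports failure or returns $z\in2\gamma K$ with $z-a\in\Gamma$. For every $a$, it fails with probability at most $\eta$.

We now lay a fine, randomly shifted grid over $\mathbb R^n$ and put a smooth bump in each cell. The grid has too many cells near $K$ to store a coefficient for each. Instead, a cell reads its coefficient from the point of a random translate of $\Gamma$ to which its centre is rounded. Because the translate is random, the rounding error has the same law for every cell. The expected result is therefore a convolution.

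**Theorem 3 (Sparse approximation).** Let $\eta,\delta\in(0,1)$ and $P=3(20n^2/\gamma)^3$. There is a measure $\nu$ supported in $3\gamma K$, with total mass in $[1-\eta,1]$ and density at most $J$, for which the following holds. In time $\gamma^{-O(n)}\mathrm{poly}(1/\eta,\log(1/\delta))$ one can sample points $y_1,\dots,y_N$ and $C^3$ functions $\varphi_1,\dots,\varphi_N:\mathbb R^n\to[0,\infty)$ with these properties.

(a) Everywhere, $\sum_i\varphi_i\le3$ and $\sum_i|\nabla^k\varphi_i|\le P$ for $k\le3$.

(b) Given $x$, one can list the $\varphi_i$ whose support contains $x$, with their values and first two derivatives at $x$, deterministically in time $\mathrm{poly}(n,1/\gamma,1/\eta,\log(1/\delta))$.

(c) Write
$$Sf=\sum_if(y_i)\varphi_i,\qquad Af(x)=\int f(x+z)\,d\nu(z).$$
For each fixed Borel $f:\mathbb R^n\to[0,3]$, with probability $1-\delta$ we have $|\nabla^k(Sf-Af)|\le\eta$ on all of $2K$ for $k=0,1,2$.

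The proofs for this section are in Appendix B.

## 7 A Convex Program for the Regularizer

Let $\mathcal D$ be either operator in (2), and let $\mathcal M$ be a finite set of symmetric matrices of norm at most 1. For $w\in[0,1]^N$ write $F_w=\sum_iw_i\varphi_i$. We look for the largest $\tau$ such that $\mathcal DF_w\succeq\tau M$ holds approximately for all $M\in\mathcal M$. The violation at a point $y$ is
$$e(w,\tau,y)=\max\Big\{0,\ \max_{M\in\mathcal M}\lambda_{\max}\big(\tau M-\mathcal DF_w(y)\big)-3\eta\Big\}.$$

We cannot afford to check this at every $y$, so we penalize its integral. Let $Y$ be the set accepted by a membership test, with $(1+3\gamma)K\subseteq Y\subseteq(1+4\gamma)K$. The program is
$$\text{minimize}\quad\Psi(w,\tau)=-\tau+\frac{3J}{\eta}\int_Ye(w,\tau,y)\,dy\qquad\text{over }w\in[0,1]^N,\ \tau\in[0,2]. \tag{3}$$

A solution may violate the inequalities badly on a set of tiny volume. Since $\nu$ has bounded density, applying $A$ turns a small total violation into a small violation at every point. A second use of Theorem 3 then restores fast evaluation.

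**Theorem 4 (Convex program → regularizer).** Suppose that some $C^2$ function $f$, defined near $K$, and some $\tau_*\in(0,2]$ satisfy on $K$
$$0\le f\le1,\qquad\mathcal Df\succeq0,\qquad\mathcal Df\succeq\tau_*M\quad(M\in\mathcal M).$$
Without knowing $f$ or $\tau_*$, one can compute in time $\gamma^{-O(n)}\mathrm{poly}(|\mathcal M|,1/\eta,1/\delta)$ a number $\hat\tau\in[0,2]$ and a function $G=\sum_iw_i'\varphi_i'$, where $w_i'\in[0,3]$ and $(\varphi'_i)$ is a family from Theorem 3. With probability $1-4\delta$, we have $\hat\tau\ge\tau_*/(1+8\gamma)^2-\eta$ and, everywhere on $K$,
$$-\eta\le G\le1+2\eta,\qquad\mathcal DG\succeq\hat\tau M-7\eta I\quad(M\in\mathcal M).$$

The proof is in Appendix C.

## 8 Lower Bound on the Query Complexity for $\mathcal L$

Call $g$ *$\alpha$-optimal* if some positive multiple of $g$ is 1-strongly convex and has range at most $\alpha D^*$. This notion ignores scaling, so the bound below concerns the shape of the regularizer.

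**Theorem 5 (Exponential lower bound).** Suppose an algorithm makes at most $Q$ exact linear optimization queries to $\mathcal L$ and then outputs an $\alpha$-optimal function with probability at least $2/3$. The following hold even if $\mathcal X$ is symmetric and both $\mathcal X$ and $D^*$ are known in advance.

(a) If $\alpha=1+\varepsilon$ with $0<\varepsilon<1/3$, and $d\ge4$, then $Q>\frac1{12}(3\varepsilon)^{-(\lfloor d/2\rfloor-1)/2}$.

(b) If $\alpha\ge1$, $m=\lceil4\alpha\rceil$ and $d\ge2m$, then $Q>\frac1{12}\exp\big(\frac{\lfloor d/m\rfloor-1}{2m+2}\big)$.

The instances have $R/r=O(\alpha)$. Hence the time in part 1 of Theorem 1 is optimal up to the constant in the exponent. The proof, in Appendix E, hides a spike in one of several blocks. Hiding a spike is the classical way to prove oracle lower bounds for radii [BGK+].

## A Existence of Smooth Regularizers: Proof of Theorem 2

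**(a)** Define
$$U_0(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle,\qquad U_{k+1}(\theta)=\max_{\ell\in\mathcal L}\tfrac12\big(U_k(\theta+\ell)+U_k(\theta-\ell)\big).$$
Since $0\in\mathcal L$, the sequence $U_k$ is nondecreasing. Consider the adversary who, with $k+1$ rounds left and cumulative loss $-\theta$, plays a maximizing $\ell$ with a fair random sign. Against it, every learner has expected loss $0$ and expected regret $U_T(0)$. Thus $U_T(0)\le V_T$.

For $x\in\mathcal X$ let $f_k(x)=\sup_\theta\langle\theta,x\rangle-U_k(\theta)$. Then $-U_k(0)\le f_k\le0$. If $x\pm w\in\mathcal X$, using $\theta\pm\ell$ in the suprema gives
$$f_k(x+w)+f_k(x-w)\ge2\langle\theta,x\rangle+2\langle\ell,w\rangle-2U_{k+1}(\theta).$$
Maximizing over $\theta$ and $\ell$ yields $f_k(x+w)+f_k(x-w)-2f_{k+1}(x)\ge2\|w\|$.

On $K=\mathcal X\times[-1,1]$ set
$$F_T(x,s)=T^{-1/2}\big(f_{\lfloor T(1-s)/2\rfloor}(x)+U_T(0)\big)\in[0,V_T/\sqrt T].$$
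With $w=2v/\sqrt T$, whenever all arguments lie in $K$,
$$\tfrac T4\big[F_T(x+w,s)+F_T(x-w,s)-2F_T(x,s-2/T)\big]\ge\|v\|.$$
Integrate against a smooth $\chi\ge0$ with compact support in the interior of $K$, and move the shifts onto $\chi$. For large $T$ this gives
$$\int F_T\cdot\tfrac T4\big[\chi(x-w,s)+\chi(x+w,s)-2\chi(x,s+2/T)\big]\ge\|v\|\int\chi .$$
The factor multiplying $F_T$ converges uniformly to $\partial_v^2\chi-\partial_s\chi$. A subsequence of $(F_T)$ converges weak-$*$ in $L^\infty(K)$ to some $F$ with $0\le F\le\mathrm{Rate}$. So $F$ satisfies (1) in the sense of distributions, for every $v$.

Fix $\lambda<1$. Convolving $F$ with a narrow mollifier gives a smooth $\tilde F$ near $\lambda K$ that takes values in $[0,\mathrm{Rate}]$ and satisfies (1) pointwise. Put $f(x,s)=\lambda^{-3/2}\tilde F(\lambda x,\lambda s)$. Then
$$\partial_v^2f+\partial_sf=\lambda^{-1/2}\big(\partial^2_{\sqrt\lambda v}\tilde F+\partial_s\tilde F\big)\ge\|v\|.$$
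For $\lambda$ close to 1 we have $f\le\rho$.

**(b)** Take a 1-strongly convex function with values in $[0,D']$, where $D'<D$. Mollify it to obtain $\tilde f$ near $\lambda\mathcal X$, and use $\lambda^{-2}\tilde f(\lambda x)$ with $\lambda$ close to 1.

**(c)** Let $f$ be as in (a) and put $\bar f(x)=\frac12\int_{-1}^1f(x,s)\,ds$. Averaging (1) gives $\partial_v^2\bar f\ge\|v\|-\rho/2$. When $\|v\|=\rho$ this says $\partial_v^2\bar f\ge\|v\|^2/(2\rho)$, and by homogeneity the latter holds for all $v$. So $2\rho\bar f$ is 1-strongly convex with range at most $2\rho^2$. Let $\rho\downarrow\mathrm{Rate}$. ∎

## B Proofs for Section 6

### B.1 Proof of Lemma 2

By Fact 2 we can arrange that the centroid of $\mathcal X$ has norm at most 1 and that its covariance lies between $4I$ and $9I$. Fact 3 then gives $B\subseteq\mathcal X\subseteq(3d+4)B\subseteq7dB$ and $\mathrm{vol}\,\mathcal X\ge(2c_0)^d$. A uniform point of $\mathcal X$ has $\mathbb E|x|^2\le10d$. By Markov's inequality, $\mathcal X_0=\mathcal X\cap5\sqrt dB$ has at least half the volume of $\mathcal X$. So $\mathcal X$ is well placed. So is $\mathcal X\times[-1,1]$, because $\mathcal X_0\times[-1,1]\subseteq5\sqrt{d+1}\,B$.

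Now let $K$ be well placed. Take a maximal family of disjoint translates $y+K_0$ with $y\in3K$. They lie in $4K$, so there are at most $2\cdot4^n$ of them. By maximality, the sets $y+K_0-K_0\subseteq y+10\sqrt nB$ cover $3K$.

If an integer point $p$ is within distance $\sqrt n+2$ of $3K$, its cube lies in one of the balls $y+14\sqrt nB$. Each such ball has volume $2^{O(n)}$, so there are $2^{O(n)}$ such points.

Explore $\mathbb Z^n$ from $0$ by steps in $\{-1,0,1\}^n$. Keep $p$, and continue from it, if its distance to $3K$, computed to additive error 1 by Fact 2, is at most $\sqrt n+1$. This takes time $2^{O(n)}$. It finds every cube meeting $3K$, since such a cube is reached along a segment from $0$ inside $3K$. ∎

### B.2 Proof of Lemma 3

Let $C_0=\gamma K_0$. Then $\gamma B\subseteq C_0\subseteq\sqrt nB$ and $\mathrm{vol}\,C_0\ge(c_0\gamma)^n$. Once $z_1,\dots,z_j$ are chosen, let $C_j$ be the slice of $C_0$ on which the first $j$ coordinates take these values.

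**The procedure.** For $j=1,\dots,n$:

1. Sample $5m$ nearly uniform points of $C_{j-1}$, where $m=O(\log(2n/\eta))$. Sort them by coordinate $j$, and let $q^1,\dots,q^4$ be those of ranks $m,2m,3m,4m$.
2. Let $I_j=[q^2_j,q^3_j]$, of length $\lambda_j$. Let $k_j\ge0$ be the least integer with $2^{-k_j}\le\lambda_j/4$.
3. Let $z_j$ be a point of largest absolute value in $I_j\cap(a_j+2^{-k_j}\mathbb Z)$.

Return $z$ if $\sum_jk_j\le b$ and $z$ passes a test that accepts all of $\gamma K$ and only points of $2\gamma K$. Otherwise, or if the time bound is exceeded, report failure. Any returned point has the required properties.

**The good event.** Let $p_j$ and $\Phi_j$ be the density and distribution function of coordinate $j$ of a uniform point of $C_{j-1}$. Take the sampling error small enough and apply the Dvoretzky–Kiefer–Wolfowitz inequality. With probability $1-\eta$, in all stages the samples agree with exactly uniform ones and $|\Phi_j(q^i_j)-i/5|\le1/20$ for $i=1,\dots,4$. Assume this from now on. Then each interval $[q^i_j,q^{i+1}_j]$ has mass at least $1/10$, and $1/3\le\Phi_j\le2/3$ on $I_j$. In particular, $z\in C_0\subseteq\gamma K$.

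**The slices can be sampled.** We maintain $o_j\in C_j$ with $o_j+\gamma(10n)^{-j}B\subseteq C_0$, starting from $o_0=0$.

Let $W$ be the width of $C_{j-1}$ in coordinate $j$. Comparing $C_{j-1}$ with the cones over its largest section gives $\max p_j\le n/W$. Hence $q^4_j-z_j$ and $z_j-q^1_j$ are both at least $W/(10n)$. One of the segments $[o_{j-1},q^1]$ and $[o_{j-1},q^4]$ therefore contains a point whose $j$th coordinate is $z_j$ and whose weight on $o_{j-1}$ is at least $1/(10n)$. Take this point as $o_j$.

With this inner ball, the weak oracle approximates the gauge of $C_0$ about $o_j$, and the gauge of $C_j$ is its restriction. So Fact 2 applies to every slice, with $\log\varkappa=O(n\log(2n)+\log(1/\gamma))$.

**Few digits are used.** The density $p_j$ is log-concave, so $p_j/\Phi_j$ is nonincreasing and $p_j/(1-\Phi_j)$ is nondecreasing. Comparison with a mode gives $p_j\ge\min\{\Phi_j,1-\Phi_j\}\max p_j$. Also $\lambda_j\max p_j\ge1/10$. Therefore $\lambda_j\,p_j(z_j)\ge1/30$.

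The ratios $p_j(z_j)=\mathrm{vol}_{n-j}C_j/\mathrm{vol}_{n-j+1}C_{j-1}$ telescope, with $\mathrm{vol}_0C_n=1$. Hence
$$\prod_j\lambda_j\ge30^{-n}\,\mathrm{vol}\,C_0\ge(c_0\gamma/30)^n .$$

One endpoint of $I_j$ has absolute value at least $\lambda_j/2$, so $|z_j|\ge\lambda_j/4$. Thus $\sum_j\lambda_j\le4\sqrt n\,|z|\le4n$. Finally, $2^{k_j}\le\max\{1,8/\lambda_j\}\le(8+\lambda_j)/\lambda_j$. By the AM–GM inequality,
$$2^{\sum_jk_j}\le\frac{12^n}{\prod_j\lambda_j}\le\Big(\frac{360}{c_0\gamma}\Big)^n\le2^b .$$
So the procedure returns $z$ on the good event. ∎

### B.3 Proof of Theorem 3

**The bump.** Let $\psi$ be the convolution of five centred uniform densities on $\mathbb R$: one on an interval of length $n/(n+1)$, and four on intervals of length $1/(5n+5)$. It is an even, piecewise polynomial, $C^3$ density supported inside $(-\frac12,\frac12)$, and $|\psi^{(k)}|\le(1+1/n)(20n)^k$ for $0\le k\le3$.

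Put $h=\gamma/\sqrt n$ and $\kappa(x)=\prod_j\psi(x_j/h)$. Then $0\le\kappa\le3$, $\int\kappa=h^n$, and $|\nabla^k\kappa|\le P$ for $k\le3$. The support of $\kappa$ lies in $\gamma B\subseteq\gamma K$, and its translates by $h\mathbb Z^n$ are disjoint.

**One draw.** Choose independently $u$ uniform in $[0,1)^n$, $u'$ uniform in $[0,h)^n$, and a seed $\omega$ for Round. For $\xi\in u'+h\mathbb Z^n$ put
$$Z(\xi)=\xi+\mathrm{Round}_\omega\big((u-\xi)\bmod1\big).$$
Unless Round fails, $Z(\xi)\in(u+\Gamma)\cap(\xi+2\gamma K)$. For Borel $f:\mathbb R^n\to[0,3]$ define
$$R_f(x)=\sum_\xi f(Z(\xi))\,\kappa(x-\xi),$$
omitting the terms for which Round fails. At each $x$ at most one term is active.

Let $\nu_0$ be the sub-probability law of the output of Round on a uniform input $a$. It has mass at least $1-\eta$ and is supported in $2\gamma K$. The output lies in $a+\Gamma$, so for every Borel set $U$,
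$$\nu_0(U)\le\sum_{y\in\Gamma}\mathrm{vol}\big((U-y)\cap[0,1)^n\big)=J\,\mathrm{vol}\,U.$$
Let $\nu$ be the convolution of $\nu_0$ with the density $h^{-n}\kappa$. It has the stated mass, support and density bound.

Condition on $u'$. For each $\xi$, the input $(u-\xi)\bmod1$ is uniform and independent of $\omega$. So the coefficient of $\kappa(x-\xi)$ has conditional mean $\int f(\xi+z)\,d\nu_0(z)$. Averaging over $u'$, and using that $\kappa$ is even,
$$\mathbb E\,R_f(x)=h^{-n}\int\kappa(x-\xi)\int f(\xi+z)\,d\nu_0(z)\,d\xi=Af(x). \tag{4}$$
The derivatives of $R_f$ up to order 3 are bounded by $3P$. Hence (4) may be differentiated under the expectation, and $Af$ obeys the same bounds.

**The family.** Make $m$ independent draws, indexed by $l$. The indices $i$ are the pairs $(l,y)$ with $y\in(u_l+\Gamma)\cap\Omega$, so $N=mJ\,\mathrm{vol}\,\Omega$. Set $y_{(l,y)}=y$ and
$$\varphi_{(l,y)}(x)=\frac1m\sum_{\xi:\,Z_l(\xi)=y}\kappa(x-\xi).$$
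We store the draws and a sorted list of the indices.

Property (a) holds because each draw has at most one active bump at any point. For (b), in each draw we find the cell containing $x$, run Round with the stored seed, and locate the result by binary search.

For (c), let $x\in\frac52K$. Every active $Z_l(\xi)$ lies in $(\frac52+3\gamma)K\subseteq\Omega$. So near $2K$, the function $Sf$ is the average of $m$ independent copies of $R_f$.

Take a net of $2K\subseteq14nB$ with mesh $\eta/(12P)$. It has $(O(nP/\eta))^n$ points. By Hoeffding's inequality and a union bound, some
$$m=O\big(n^2P^2\eta^{-2}\,(n\log(nP/\eta)+\log(1/\delta))\big)$$
ensures that, with probability $1-\delta$, all partial derivatives of $Sf-Af$ of order at most 2 are at most $\eta/(2n)$ in absolute value on the net. This gives (c) on the net with $\eta/2$ in place of $\eta$. The derivatives of $Sf-Af$ up to order 3 are bounded by $6P$, so moving off the net costs at most another $\eta/2$. ∎

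## C Calculating the Regularizer: Proof of Theorem 4

Put $\sigma=1+8\gamma$ and $\tau_0=\tau_*/\sigma^2$. Sample a family from Theorem 3, with operator $S$. We will use that $|\mathcal DF|\le\max\{|\nabla F|,|\nabla^2F|\}$, and that $\nu(\mathbb R^n)\,\tau M\succeq\tau M-2\eta I$ for $\tau\in[0,2]$ and $M\in\mathcal M$.

**The program has a good solution.** Let $f_1(y)=f(y/\sigma)$ on $\sigma K$, and $f_1=0$ elsewhere. Dilation multiplies each diagonal block of $\mathcal Df$ by $\sigma^{-2}$ or $\sigma^{-1}$, and these blocks are positive semidefinite. So $\mathcal Df_1\succeq\tau_0M$ in the interior of $\sigma K$.

For $y\in Y$, the set $y+\operatorname{supp}\nu$ lies in $(1+7\gamma)K$. Hence
$$\mathcal DAf_1(y)=\int\mathcal Df_1(y+z)\,d\nu(z)\succeq\tau_0M-2\eta I.$$
With probability $1-2\delta$, Theorem 3(c) holds both for $f_1$ and for the constant function 1. Then the weights $w_i=f_1(y_i)$ satisfy $e(w,\tau_0,\cdot)=0$ on $Y$, so $\min\Psi\le-\tau_0$.

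**Solving the program.** For $y$ uniform in $\Omega$,
$$\Psi(w,\tau)=\mathbb E\Big[-\tau+\frac{3J\,\mathrm{vol}\,\Omega}{\eta}\,\mathbf 1_Y(y)\,e(w,\tau,y)\Big].$$
The expression in brackets is convex in $(w,\tau)$, with Lipschitz constant at most $\Lambda=1+3J(2P+1)\,\mathrm{vol}\,\Omega/\eta$. An approximate top eigenvector for each $M\in\mathcal M$ gives an affine minorant of this expression that is tight to within $\eta\delta/2$ at the current point and has slope at most $\Lambda$.

The domain has diameter $\sqrt{N+4}$. So after $k$ steps of projected stochastic subgradient descent, the averaged iterate $(\hat w,\hat\tau)$ satisfies the standard bound [NJLS]
$$\mathbb E\,\Psi(\hat w,\hat\tau)-\min\Psi\le\Lambda\sqrt{(N+4)/k}+\eta\delta/2.$$
Take $k=\lceil4\Lambda^2(N+4)/(\eta\delta)^2\rceil$, which is within the claimed time. By Markov's inequality, except with probability $\delta$ we have $\Psi(\hat w,\hat\tau)\le\min\Psi+\eta\le-\tau_0+\eta$. Since $e\ge0$ and $\hat\tau\le2$, it follows that
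$$\hat\tau\ge\tau_0-\eta,\qquad J\int_Ye(\hat w,\hat\tau,y)\,dy\le\eta. \tag{5}$$

**From average to everywhere.** Let $F=F_{\hat w}$. It is $C^3$ with bounded derivatives, and $0\le F\le3$ on $\mathbb R^n$. On $2K$ we have $F\le S1\le1+\eta$. So $0\le AF\le1+\eta$ on $K$.

For $x\in K$, the set $x+\operatorname{supp}\nu$ lies in $Y$. The definition of $e$, the density bound on $\nu$, and (5) give
$$\mathcal DAF(x)\succeq\int\Big(\hat\tau M-\big(3\eta+e(\hat w,\hat\tau,x+z)\big)I\Big)\,d\nu(z)\succeq\hat\tau M-6\eta I .$$

Finally, sample an independent family from Theorem 3 with the same parameters, and hence the same $\nu$. Let $S'$ be its operator and output $G=S'F$. Its coefficients are values of $F$, which we compute by Theorem 3(b). Since $F$ is independent of $S'$, Theorem 3(c) applies to $F$ except with probability $\delta$. This adds $\eta$ to each bound above. ∎

## D Online Linear Optimization

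### D.1 Proofs of Fact 1 and Lemma 1

Let $g_0\le g_1\le\dots\le g_T$ be differentiable convex functions on $\mathcal X$. Let $m_t=\min_{x\in\mathcal X}\langle L_t,x\rangle+g_t(x)$, attained at $x_{t+1}$. Put $\Delta_t=m_t-m_{t-1}-\langle\ell_t,x_t\rangle$. Summing over $t$ shows that the regret is at most
$$\max g_T-\min g_0-\sum_t\Delta_t.$$
With $w=x_{t+1}-x_t$, first-order optimality of $x_t$ gives
$$\Delta_t\ge-\|w\|+\big[g_{t-1}(x_{t+1})-g_{t-1}(x_t)-\langle\nabla g_{t-1}(x_t),w\rangle\big]+\big[g_t(x_{t+1})-g_{t-1}(x_{t+1})\big]. \tag{6}$$

For Fact 1, take $g_t=\lambda g$ with $\lambda=\sqrt{T/(2D)}$. Then $\Delta_t\ge-\|w\|+\lambda\|w\|^2/2\ge-1/(2\lambda)$. The regret is at most $\lambda D+T/(2\lambda)=\sqrt{2DT}$.

For Lemma 1, take $g_t=\sqrt T\,g(\cdot,s_t)$. This sequence is nondecreasing, by (1) with $v=0$. There are two cases.

If $|w|\ge4/(\mu\sqrt T)$, the first bracket in (6) is at least $\sqrt T\mu|w|^2/2\ge2|w|\ge\|w\|$. So $\Delta_t\ge0$.

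Otherwise, Taylor expansion at $(x_t,s_{t-1})$ with $v=\sqrt T\,w/2$ gives
$$\Delta_t\ge\frac2{\sqrt T}\big(\partial_v^2g+\partial_sg-\|v\|\big)-\frac{H\sqrt T|w|^3}6-\frac{2H}{\sqrt T}\Big(|w|+\frac2T\Big)\ge-\frac{23H}{\mu^3T},$$
where the last step uses (1). Summing over $t$ proves the lemma. ∎

### D.2 Proof of Theorem 1

Set
$$\gamma=\varepsilon/100,\qquad\eta=\gamma/(220d^2),\qquad\delta=4^{-d}/10.$$
Apply Lemma 2 to $\mathcal X$, and apply the inverse transpose of the linear part of the map to $\mathcal L$. This does not change regret, $D^*$ or $\mathrm{Rate}$.

**Discretizing the losses.** By a volume argument, there is a set $\mathcal N\subset\mathcal L$ of at most $(1+4/\gamma)^d$ points with $\mathcal L\subseteq\mathcal N+\frac\gamma2\mathcal L$. For $p\in\mathcal N$, the set $(1-\frac\gamma4)p+\frac\gamma4\mathcal L$ lies in $\mathcal L\cap(p+\frac\gamma2\mathcal L)$ and has relative volume $(\gamma/4)^d$.

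Draw $\gamma^{-O(d)}$ nearly uniform points of $\mathcal L$ by Fact 2, and let $E$ consist of these points and their negatives. With probability $1-\delta$, the set $E$ lies in $\mathcal L$ and meets each of the sets above. Then $\mathcal L\subseteq E+\gamma\mathcal L$, so
$$\max_{\ell\in E}\langle\ell,v\rangle\ge(1-\gamma)\|v\|. \tag{7}$$

Rescale $\mathcal L$ so that $\max_{\ell\in E}|\ell|=1$. The scaling is undone at the end by multiplying each output by a constant. Now $\mathcal L\subseteq2B$.

The function $2|x|^2$ shows that $D^*\le98d^2$. For a unit vector $\ell\in E$, strong convexity on the segment $[-\ell,\ell]\subseteq\mathcal X$ shows that $D^*\ge1/2$. Theorem 2(c) and Fact 1 (applied to $2|x|^2$) then give $1/2\le\mathrm{Rate}\le14d$.

**Computing the two functions.** Treat each line of (2) in turn. Let $V=D^*$ for the first and $V=\mathrm{Rate}$ for the second, so that $V\in[1/2,98d^2]$. By Theorem 2, the hypothesis of Theorem 4 holds with
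$$\mathcal M=\{M_\ell:\ell\in E\},\qquad\tau_*=\frac1{(1+\gamma)V}.$$
We obtain $G$ and $\hat\tau$ in time $\varepsilon^{-O(d)}$. The total failure probability of all steps is at most $10\delta=4^{-d}$.

The number $\tau_0=\tau_*/(1+8\gamma)^2$ is at least $1/(220d^2)$. Hence $\hat\tau\ge\tau_0-\eta\ge(1-\gamma)\tau_0$.

Let $q=|x|^2/2$ in the first case and $q=|x|^2/2+s+1$ in the second. Then $\mathcal Dq=I$ and $0\le q\le27d^2$ on $K$. Output
$$g=\frac{G+\eta+8\eta q}{(1-\gamma)^2\hat\tau},\qquad\hat V=\frac{1+\gamma}{(1-\gamma)^2\hat\tau}.$$
Since $3\eta+216d^2\eta\le\gamma$, we have $0\le g\le\hat V$ on $K$. Moreover,
$$\hat V\le\frac{(1+\gamma)^2(1+8\gamma)^2}{(1-\gamma)^3}\,V\le(1+\varepsilon/2)V .$$
On $K$ we also have
$$\mathcal Dg\succeq(1-\gamma)^{-2}M_\ell+\tfrac\eta2I\qquad(\ell\in E).$$
By (7), $g$ is 1-strongly convex in the first case and a schedule in the second. In both cases $\nabla_x^2g\succeq\frac\eta2I$. We take $\hat D$ and $\hat\rho$ to be the two values of $\hat V$.

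By Theorem 3(a), the derivatives of $g$ up to order 3 are bounded on $2K$ by some $H=\mathrm{poly}(d/\varepsilon)$. By Theorem 3(b), $g$ and its first two derivatives can be evaluated in time $\mathrm{poly}(d/\varepsilon)$.

**Running FTRL.** The FTRL objective is convex on $\mathcal X$ and $T\,\mathrm{poly}(d/\varepsilon)$-Lipschitz on $2\mathcal X$. Its truncated epigraph over $\mathcal X$ therefore has a weak membership oracle. By Fact 2, we can minimize it to accuracy $\zeta$ in time $\mathrm{poly}(d,1/\varepsilon,\log(T/\zeta))$. Shrinking the answer slightly towards $0$ makes it feasible.

Since $\nabla_x^2g\succeq\frac\eta2I$, an accuracy $\zeta=1/\mathrm{poly}(dT/\varepsilon)$ gives a point of $\mathcal X$ within distance $\varepsilon/(40T)$ of the exact iterate. The exact iterates depend only on the losses. So playing the approximate points adds at most $\varepsilon/20$ to the regret.

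For the fixed regularizer, Fact 1 and Theorem 2(c) bound the regret by
$$\sqrt{2\hat DT}+\varepsilon/20\le(1+\varepsilon)\sqrt{2D^*T}\le2(1+\varepsilon)\,\mathrm{Rate}\sqrt T.$$

For the schedule, Lemma 1 bounds the regret by $\hat\rho\sqrt T+\mathrm{poly}(d/\varepsilon)$. This implies $\hat\rho\ge\mathrm{Rate}$. Since $\hat\rho\le(1+\varepsilon/2)\,\mathrm{Rate}$ and $\mathrm{Rate}\ge1/2$, the bound is at most $(1+\varepsilon)\,\mathrm{Rate}\sqrt T$ once $T\ge(d/\varepsilon)^C$. ∎

## E Proof of Theorem 5

**The instances.** Fix $m\ge2$ and $\Lambda>1$. Split the coordinates into $m$ blocks, each of dimension at least $n=\lfloor d/m\rfloor\ge2$. Let $\mathcal X$ be the product of the unit balls of the blocks. Let $\mathcal L_0$ be the convex hull of these balls, whose norm is $\|x\|_0=\max_i|x_i|$, where $x_i$ denotes block $i$ of $x$. For a unit vector $v$ in block $i$, let
$$\mathcal L_{i,v}=\mathrm{conv}(\mathcal L_0\cup\{\pm\Lambda v\}).$$
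Its norm is $\max\{\|x\|_0,\Lambda|\langle v,x\rangle|\}$.

Suppose $g$ is 1-strongly convex for $\mathcal L_{i,v_i}$ for every $i$ in a nonempty set $\mathcal I$. Choose arbitrary unit vectors $v_i$ in the remaining blocks. Start at $0$ and add $\pm v_i$ for $i=1,\dots,m$ in turn. By strong convexity, one of the two signs increases $g$ by at least $\Lambda^2/2$ if $i\in\mathcal I$, and by at least $1/2$ otherwise. Hence
$$\sup g-\inf g\ge\tfrac12\big(m+|\mathcal I|(\Lambda^2-1)\big). \tag{8}$$
For $\mathcal I=\{i\}$, the function $\frac12(|x|^2+(\Lambda^2-1)|x_i|^2)$ attains this bound. So every instance $\mathcal L_{i,v}$ has the same value $D^*=\frac12(m-1+\Lambda^2)$.

**Indistinguishability.** Draw $i$ and $v$ uniformly. On a query $c$, let the oracle give a fixed answer for $\mathcal L_0$ unless $\Lambda|\langle c,v\rangle|>\|c\|_0$. For fixed $c$, this exception has probability at most
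$$p=(1-\Lambda^{-2})^{(n-1)/2}.$$
Indeed, a squared coordinate of a uniform unit vector in dimension $n'\ge n$ has law $\mathrm{Beta}(\frac12,\frac{n'-1}2)$, which is stochastically dominated by $\mathrm{Beta}(1,\frac{n'-1}2)$.

Suppose $Qp\le1/12$. Fix the algorithm's coins so that it succeeds with probability at least $2/3$ over $(i,v)$. Let $g$ be its output when all answers are those of $\mathcal L_0$. Then $g$ is $\alpha$-optimal for $\mathcal L_{i,v}$ with probability at least $7/12$. So the set $\mathcal I$ of blocks that contain a direction $v_i$ for which $g$ is $\alpha$-optimal has $|\mathcal I|>m/2$.

Scale $g$ to have range exactly $\alpha D^*$. It is then 1-strongly convex for all these instances at once, and (8) gives
$$\alpha(m-1+\Lambda^2)\ge m+|\mathcal I|(\Lambda^2-1). \tag{9}$$

**Choice of parameters.** For (a), take $m=2$ and $\Lambda^2=1+3\varepsilon$. Then $|\mathcal I|=2$, and (9) reads $(1+\varepsilon)(2+3\varepsilon)\ge2+6\varepsilon$, which is false for $0<\varepsilon<1/3$. Here $p\le(3\varepsilon)^{(n-1)/2}$.

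For (b), take $m=\lceil4\alpha\rceil$ and $\Lambda^2=m+1$. Then (9) gives $2\alpha m>m+m^2/2$, which is false. Here $p\le\exp(-(n-1)/(2m+2))$.

In both cases we conclude that $Q>1/(12p)$. ∎
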